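\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{\LARGE \bf
Leaderless motions of generic affine formations without rigidity:\\ periodic weights and a graph criterion
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies which sensing graphs allow a leaderless team of single integrators in $\mathbb{R}^m$ to converge to a prescribed affine motion of a reference shape. The existing guarantee asks for a universally rigid framework. We keep the memoryless Laplacian controller, but we let its weights be periodic and non-symmetric. We consider strongly connected graphs where every agent has at least $m+1$ neighbors, and shapes that are generic for the motion. We prove that convergence at any exponential rate is possible if and only if the graph satisfies a partition inequality, which depends on the motion through one integer $g$. The criterion covers all motions for $m\le3$. In higher dimensions, our proof of sufficiency needs more neighbors when $3\le g\le m-1$. The inequality is automatic for almost every motion in any dimension and, on undirected graphs, for every nonzero planar motion.
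\end{abstract}

\section{Introduction}
A robot swarm often has to travel in a pattern although each robot senses only a few others \cite{oh}. In \emph{affine formation control}, every agent follows a weighted sum of relative positions, and the team converges to an affine image of a reference shape. For a generic shape at rest in $\mathbb{R}^m$, suitable constant weights exist exactly when the framework is universally rigid, if they are symmetric, or when the graph is $(m+1)$-rooted, if they need not be \cite{lin}. Leaders can then maneuver the team \cite{zhao}, and universal rigidity remains the basis of recent large-scale designs \cite{li}.

Garcia de Marina, Jimenez Castellanos and Yao \cite{source} removed the leaders by adding \emph{motion parameters} to the weights; see \cite{complex,bautista} for related planar work. Their main theorem gives convergence to the shape and to the designed velocities for a generic, universally rigid framework and a gain that dominates the motion. The motion is treated as a perturbation of a formation that is stable at rest. Such an argument also works on $(m+1)$-rooted graphs, but it cannot reach graphs where the static shape is not stabilizable.

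This paper shows that the motion itself can replace rigidity. We use the measurements and the motion parameters of \cite{source}, with no communication and no controller states, and we let the remaining weights be periodic. Theorem \ref{th: main} gives a graph condition that is necessary and sufficient for convergence at any rate. It applies to generic shapes on strongly connected graphs with at least $m+1$ neighbors per agent, with a stronger degree bound for some special motions when $m\ge4$. Within this class, almost every motion needs no further connectivity. The necessity holds for arbitrary time-varying weights. Time variation cannot be avoided in general, since we exhibit a planar translation that periodic weights stabilize and no constant weights do.

Several ingredients come from earlier work. Anderson and Moore \cite{am} showed that periodic gains can remove decentralized fixed modes, and Lie brackets have been used to relay information along graphs \cite{lie}. Lemma \ref{lem: periodic} adapts these ideas. Motion is known to relax rigidity in bearing-based control \cite{tang}. At rest, our condition is the \emph{neighborhood affine rigidity} of \cite{gortler}, whose combinatorics is due to Whiteley \cite{whiteley}. Our main technical step extends his count to moving formations, with the help of a theorem of Lov\'asz \cite{lovasz}. The difficulty is that the desired velocities are functions of the positions, so they are not independent generic data.

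The paper has eight sections. Sections \ref{sec: prel} and \ref{sec: dyn} introduce the notation and the controller. Section \ref{sec: per} reduces the design of the weights to a rank test. Section \ref{sec: man} presents the graph condition and the counting lemmas, and Section \ref{sec: sta} proves the main result. Section \ref{sec: ex} gives examples, and Section \ref{sec: dis} discusses what remains open.

\section{Preliminaries}
\label{sec: prel}
\subsection{Notation and graph theory}
We write $e_i$ for the standard basis columns, and $\supp c$ for the set of indices where a vector $c$ is nonzero. Partitions have nonempty parts. For a function $f$ of nonempty finite sets, we define
\begin{equation}
\hat f(Q):=\min\Big\{\sum_{P\in\mathcal P}f(P):\mathcal P\text{ is a partition of }Q\Big\}.
\end{equation}
Note that $\hat f\le f$, and that $\hat f$ is subadditive on disjoint sets.

The graph $\mathcal G=(\mathcal V,\mathcal E)$, with $\mathcal V=\{1,\dots,n\}$, may be directed. Agent $i$ senses its neighbors $\mathcal N_i:=\{j\neq i:(i,j)\in\mathcal E\}$. We set $F_i:=\mathcal N_i\cup\{i\}$ and $\delta:=\min_i|\mathcal N_i|$, and for $Q\subseteq\mathcal V$ we write
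$$F(Q):=\bigcup_{i\in Q}F_i,\qquad \partial Q:=F(Q)\setminus Q.$$

\begin{assumption}
\label{as: graph}
The graph $\mathcal G$ is strongly connected and $\delta\ge m+1$.
\end{assumption}

The frameworks of \cite{source} satisfy this assumption, since a generic universally rigid framework with $n\ge m+2$ is $(m+1)$-connected \cite{hendrickson}.

\subsection{Desired shape and affine motions}
The \emph{configuration} is the matrix $X\in\mathbb R^{n\times m}$ whose rows are the positions $p_i^T$. Given a \emph{reference shape} $p_1^*,\dots,p_n^*\in\mathbb R^m$, let $r:=m+1$, and let $\Phi\in\mathbb R^{n\times r}$ have the rows $\phi_i:=[1\ \ p_i^{*T}]$. The \emph{desired shape} is the set of affine images of $p^*$, that is,
$$\mathcal S:=\{\Phi\Theta:\Theta\in\mathbb R^{r\times m}\}.$$

A \emph{motion} is a pair $(W,v)\in\mathbb R^{m\times m}\times\mathbb R^m$. It assigns the velocity $v_i^*:=Wp_i^*+v$ to agent $i$, so it can be any combination of translations, rotations, scalings and shearings. Its \emph{generator} is
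\begin{equation}
\Gamma:=\begin{bmatrix}0&v^T\\0&W^T\end{bmatrix}\in\mathbb R^{r\times r},\qquad \phi_i\Gamma=[0\ \ v_i^{*T}].
\end{equation}

The shape $p^*$ is in \emph{general position} if any $r$ rows of $\Phi$ are independent. It is \emph{generic} if its coordinates are algebraically independent over $\mathbb Q$. It is \emph{generic for the motion} if they are algebraically independent over the field $\mathbb Q(W,v)$ generated by the entries of $W$ and $v$. For each motion, almost every $p^*\in\mathbb R^{mn}$ has all three properties.

\section{Agent dynamics and modified Laplacian matrix}
\label{sec: dyn}
Let $z_{ij}:=p_i-p_j$ and $z_{ij}^*:=p_i^*-p_j^*$. The agents obey
\begin{equation}
\dot p_i=u_i=-\sum_{j\in\mathcal N_i}\big(w_{ij}(t)-\mu_{ij}\big)z_{ij},
\label{eq: u}
\end{equation}
where the real weights and motion parameters satisfy
\begin{equation}
\sum_{j\in\mathcal N_i}w_{ij}(t)z^*_{ij}=0,\qquad \sum_{j\in\mathcal N_i}\mu_{ij}z^*_{ij}=v_i^*.
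\label{eq: w}
\end{equation}
For constant and symmetric $w_{ij}$, this is the controller of \cite{source}, with its gains $h$ and $\kappa$ absorbed in $w_{ij}$ and $\mu_{ij}$.

Let $L(t)$ and $A$ be the Laplacian matrices with the weights $w_{ij}(t)$ and $\mu_{ij}$, respectively. Then
\begin{equation}
\dot X=\big(A-L(t)\big)X,\quad L(t)\Phi=0,\quad A\Phi=\Phi\Gamma.
\label{eq: loop}
\end{equation}
The solutions in $\mathcal S$ are the designed trajectories $\Phi e^{\Gamma t}\Theta$. The $i$-th row of $L(t)$ can be any element of
$$\mathcal C_i:=\{c\in\mathbb R^{1\times n}:\supp c\subseteq F_i,\ c\Phi=0\}.$$
We denote by $\mathcal L$ the linear space of such matrices, and by $C$ a matrix whose rows span $\sum_i\mathcal C_i$.

\begin{defn}
\label{def: ach}
The motion is \emph{achievable} if, for every $\gamma>0$, there are a periodic, piecewise constant $L(t)\in\mathcal L$ and a constant $\beta$ such that every solution of (\ref{eq: loop}) satisfies
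\begin{multline}
\|X(t)-\Phi e^{\Gamma t}\Theta\|+\|\dot X(t)-AX(t)\|\\ \le\beta e^{-\gamma t}\dist(X(0),\mathcal S),\quad t\ge0,
\label{eq: goal}
\end{multline}
for some $\Theta$ that depends linearly on $X(0)$.
\end{defn}

Estimate (\ref{eq: goal}) contains both conclusions of \cite[Theorem 1]{source}, and it adds convergence to one particular designed trajectory. The choice of the $\mu_{ij}$ is irrelevant, because two choices of $A$ differ by an element of $\mathcal L$.

\section{Periodic weights}
\label{sec: per}
We call $\lambda\in\mathbb C$ a \emph{hidden mode} if
\begin{equation}
\rank\begin{bmatrix}A-\lambda I&\Phi\\C&0\end{bmatrix}<n.
\label{eq: pbh}
\end{equation}
The kernel of this matrix always contains the $r$-dimensional space of the pairs $(\Phi\theta,(\lambda I-\Gamma)\theta)$. Hence (\ref{eq: pbh}) holds exactly when some $x\in\mathbb C^n$ satisfies
\begin{equation}
x\notin\im\Phi,\quad Cx=0,\quad (A-\lambda I)x\in\im\Phi.
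\label{eq: hidden}
\end{equation}
In other words, the hidden modes are the unobservable modes of the pair induced by $(C,A)$ on $\mathbb R^n/\im\Phi$.

\begin{lemma}
\label{lem: periodic}
Let Assumption \ref{as: graph} hold, and let $p^*$ be in general position. The motion is achievable if and only if there is no hidden mode, and then the period can be prescribed. If a hidden mode has nonnegative real part, then no choice of $L(t)\in\mathcal L$ makes all solutions converge to $\mathcal S$.
\end{lemma}
\begin{proof}
Suppose that (\ref{eq: hidden}) holds. Then $e^{At}x\in e^{\lambda t}x+\im\Phi\subseteq\Ker C$, so every $L\in\mathcal L$ annihilates this curve. Its real and imaginary parts are therefore columns of solutions of (\ref{eq: loop}), whatever the weights are. The distance from the curve to $\im\Phi$ is a positive multiple of $|e^{\lambda t}|$. This proves the necessity and the last claim.

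For the sufficiency, let $H$ be the closure in $GL_n(\mathbb R)$ of the group of finite products of matrices $e^L$, $L\in\mathcal L$. Its Lie algebra $\mathfrak h$ contains $\mathcal L$. Suppose that $Y=e_jc'\in\mathfrak h$ for some row $c'$, and that $j\in\mathcal N_i$. Take $r+1$ elements of $F_i$ that include $i$ and $j$. By general position, they support a row $c\in\mathcal C_i$ with $c_i=1$ and $c_j\ne0$. The matrix $\pi:=e_ic\in\mathcal L$ satisfies $\pi^2=\pi$, and so
$$[\pi,Y]+[\pi,[\pi,Y]]=2\pi Y(I-\pi)=2c_j(e_ic'-c'_i\pi).$$
Thus $e_ic'\in\mathfrak h$. By strong connectivity, $e_ic'\in\mathfrak h$ for all $i,j$ and all $c'\in\mathcal C_j$. Consequently, $KC\in\mathfrak h$ for every real matrix $K$ of compatible size.

Fix a period $T>0$ and, without loss of generality, $\gamma>\|\Gamma\|$. By observability, we can choose $K$ such that $e^{T(A+KC)}$ has spectral radius less than $e^{-\gamma T}$ on $\mathbb R^n/\im\Phi$. We have
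$$e^{T(A+KC)}=\lim_{k\to\infty}\big(e^{TA/k}e^{TKC/k}\big)^k,$$
and $e^{TKC/k}\in H$ is a limit of products $e^{L_1}\cdots e^{L_q}$ with $L_l\in\mathcal L$. Moreover, $e^{TA/k}e^{L_1}\cdots e^{L_q}$ is the limit, as $\epsilon\downarrow0$, of
$$e^{(T/k-q\epsilon)A}\,e^{\epsilon A+L_1}\cdots e^{\epsilon A+L_q}.$$
This product is a transition matrix of (\ref{eq: loop}) over a time $T/k$, for the values $0$ and $-L_l/\epsilon$ of $L(t)$. All these matrices preserve $\im\Phi$, and the spectral radius is continuous. Hence some $T$-periodic, piecewise constant $L(t)$ has a monodromy matrix with spectral radius less than $e^{-\gamma T}$ on the quotient.

Now write $X=\Phi Z+X_\perp$ with $\Phi^TX_\perp=0$. Then $\|X_\perp(t)\|\le\beta_0e^{-\gamma t}\|X_\perp(0)\|$ for some $\beta_0$, and $\dot X-AX=-LX_\perp$. Furthermore, $\dot Z=\Gamma Z+E$ with $E:=(\Phi^T\Phi)^{-1}\Phi^T(A-L)X_\perp$. Setting $\Theta:=Z(0)+\int_0^\infty e^{-\Gamma s}E(s)\,\mathrm ds$, we obtain
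$$Z(t)-e^{\Gamma t}\Theta=-\int_t^\infty e^{\Gamma(t-s)}E(s)\,\mathrm ds,$$
and (\ref{eq: goal}) follows from $\gamma>\|\Gamma\|$.
\end{proof}

\section{Affine maneuvering and the graph condition}
\label{sec: man}
\subsection{The index of a collective behavior}
\begin{defn}
The \emph{index} $g$ of a motion is the largest geometric multiplicity of a complex eigenvalue of $\Gamma$. The graph satisfies \emph{condition $(C_g)$} if every partition $\mathcal P$ of $\mathcal V$ obeys
\begin{equation}
\sum_{P\in\mathcal P}\Big(\max\{g,\,m+1-|P|\}-|\partial P|\Big)\le g.
\label{eq: Cg}
\end{equation}
\end{defn}

Almost every motion has $g=1$. So do the rotations in 2D and the screw motions in 3D, while a pure rotation in 3D has $g=2$. Translations, uniform scalings and simple shearings have $g=m$. Only the formation at rest has $g=m+1$.

\subsection{Counting the constraints of a moving formation}
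\label{sec: count}
We need some technical lemmas before the main result. Their proofs use induction, so in this subsection $r\ge0$ is arbitrary and Assumption \ref{as: graph} is not imposed. Let $\Phi$ be an $n\times r$ matrix of indeterminates, and let $\mathbb K:=\mathbb C(\Phi)$. Let $\mathbb K_j$ be the subfield generated over $\mathbb C$ by all the rows except $\phi_j$. Vector spaces are taken over $\mathbb K$, and we extend scalars when needed. Let $N\in\mathbb C^{r\times r}$ have rank $\rho$.

A \emph{pattern} consists of sets $F_i\subseteq\mathcal V$ with $|F_i|\ge r$, for $i\in\mathcal V$, and of a set $D\subseteq\mathcal V$ such that $i\in F_i$ for all $i\in D$. A graph gives a pattern with $D=\mathcal V$. We define the spaces of row vectors
$$U_i:=\{(c,\tau\phi_i):\supp c\subseteq F_i,\ c\Phi=\tau\phi_iN\},$$
where the scalar $\tau$ is free if $i\in D$, and zero otherwise. Let $U(Q):=\sum_{i\in Q}U_i$, let $R(Q)$ be its projection on the first component, and let $\Sigma(Q):=\{b:(0,b)\in U(Q)\}$. Finally, we set
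\begin{equation}
f(Q):=|F(Q)|-r+\min\{|Q\cap D|,\rho\}.
\end{equation}

Every $c\in R(Q)$ is supported in $F(Q)$, and $c\Phi$ lies in the span of the rows $\phi_iN$, $i\in Q\cap D$. Thus $\dim R(Q)\le f(Q)$, and we can apply this bound to each part of a partition. Also, $c\Phi=bN$ for all $(c,b)\in U(Q)$. Therefore,
\begin{equation}
\begin{gathered}
\dim U(Q)=\dim R(Q)+\dim\Sigma(Q),\\
\dim R(Q)\le\hat f(Q),\qquad\dim\Sigma(Q)\le r-\rho.
\end{gathered}
\label{eq: upper}
\end{equation}
These relations also hold over $\mathbb C$ for any numerical $\Phi$ in general position. Our aim is to attain both bounds when $N$ is nilpotent.

We say that a row is \emph{fresh at $j$} if it equals $\phi_j(I-NB)$ for a matrix $B$ over $\mathbb K_j$. Such a row $b$ has two properties.
\begin{itemize}
\item[(a)] We have $b\eta\ne0$ for every $\eta\in\mathbb K_j^r\setminus\im N$. Indeed, $\eta-NB\eta$ is a nonzero vector over $\mathbb K_j$.
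\item[(b)] The row $b$ lies in no subspace that is defined over $\mathbb K_j$ and has dimension less than $r-\rho$. Indeed, such a subspace annihilates some $\eta$ as in (a).
\end{itemize}

\begin{lemma}[Lov\'asz \cite{lovasz}; see {\cite[Sections 5--7]{raz}}]
\label{lem: lovasz}
Let $T_i$, $i\in Q$, be finitely many nonzero subspaces of $\mathbb F^{1\times k}$, where $\mathbb F$ is a field of characteristic zero. Let the entries of the column $y$ be algebraically independent over $\mathbb F$. Then, over $\mathbb F(y)$,
$$\dim\sum_{i\in Q}(T_i\cap y^\perp)=\min_{\mathcal P}\sum_{P\in\mathcal P}\Big(\dim\sum_{i\in P}T_i-1\Big),$$
where $\mathcal P$ runs over the partitions of $Q$.
\end{lemma}

The next lemma obtains a fresh row by deleting one agent from a redundant group.

\begin{lemma}
\label{lem: delete}
Suppose that, for the given $N$, the identity $\dim R=\hat f$ holds for all patterns. Consider a pattern with $|F_i|\ge r+1$ for all $i$. Let $Q$ satisfy $|Q\cap D|\ge\rho+1$ and
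\begin{equation}
\sum_{P\in\mathcal P}(f(P)-1)\ge f(Q)
\label{eq: slack}
\end{equation}
for every partition $\mathcal P$ of $Q$ with at least two parts. Then, for each $j\in Q\cap D$, the space $\Sigma(Q)$ contains a row that is fresh at $j$.
\end{lemma}
\begin{proof}
Remove $j$ from $D$ and from every $F_i$, and mark the resulting pattern with a minus sign. Its spaces are defined over $\mathbb K_j$, and $U_i^-\subseteq U_i$. We have $f^-(P)\ge f(P)-1$ if $j\notin P$, and $f^-(P)\ge f(P)-2$ if $j\in P$. Since $j\in F(Q)$ and $|Q\cap D|>\rho$, we also have $f^-(Q)=f(Q)-1$. Only one part of a partition contains $j$, so (\ref{eq: slack}) gives
$$\dim R^-(Q)=f^-(Q)=|F^-(Q)|-r+\rho.$$
By dimension, $R^-(Q)$ consists of all the rows $c$ supported in $F^-(Q)$ for which $c\Phi$ is in the row space of $N$.

For $\nu$ in that row space, choose $c(\nu)$ supported in $F_j^-$ with $c(\nu)\Phi=\nu$. It belongs to $R^-(Q)$, so it lifts to $U^-(Q)$. We make these choices on a basis, over $\mathbb K_j$, and extend them linearly. This gives a matrix $B$ over $\mathbb K_j$ with $(c(\nu),\nu B)\in U^-(Q)$ for all such $\nu$. For $\nu=\phi_jN$, we also have $(c(\nu),\phi_j)\in U_j$. The difference of the two vectors is $(0,\phi_j(I-NB))$.
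\end{proof}

\begin{lemma}
\label{lem: rank}
If $N$ is a nilpotent Jordan matrix, then $\dim R(Q)=\hat f(Q)$ for every pattern and every nonempty $Q$.
\end{lemma}
\begin{proof}
We use induction on $r$. For $r=0$, both sides equal $|F(Q)|$. For the step, we mark the objects of size $r+1$ with a prime, and write
$$\Phi'=[\Phi\ \ x],\qquad N'=\begin{bmatrix}N&\eta\\0&0\end{bmatrix},$$
where either $\eta=0$ or $\eta=e_r\notin\im N$. Take a pattern with $|F_i|\ge r+1$. Then $f'(Q)=f(Q)$ if $\eta\ne0$ and $|Q\cap D|\ge\rho+1$, and $f'(Q)=f(Q)-1$ otherwise.

Let $T_i:=\{(c,b\eta):(c,b)\in U_i\}$, which is nonzero because $|F_i|>r$, and let $T(P):=\sum_{i\in P}T_i$. The equation $c\Phi'=\tau\phi_i'N'$ says that $c\Phi=\tau\phi_iN$ and $cx=\tau\phi_i\eta$. Hence $R'(Q)$ is isomorphic to $\sum_{i\in Q}(T_i\cap y^\perp)$ for $y=(x,-1)$. After multiplying $y$ by a new indeterminate, we can apply Lemma \ref{lem: lovasz}. By (\ref{eq: upper}) and subadditivity, it remains to show that
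\begin{equation}
\dim T(P)-1\ge\hat f'(P)\quad\text{for all nonempty }P.
\label{eq: step}
\end{equation}

Call a nonempty set $Q_0$ \emph{critical} if $\hat f'(Q_0)\ge f(Q_0)$. Suppose first that $P$ has no critical subset. Summing $\hat f'\le f-1$ over a partition that attains $\hat f(P)$, we get $\hat f'(P)\le\hat f(P)-1$. Since $\dim T(P)\ge\dim R(P)=\hat f(P)$, inequality (\ref{eq: step}) holds.

Otherwise, let $Q_0\subseteq P$ be a minimal critical set. From $f'(Q_0)\ge f(Q_0)$, we see that $\eta\ne0$ and $|Q_0\cap D|\ge\rho+1$. For a partition of $Q_0$ into at least two parts $P_l$, minimality gives
$$\sum_l(f(P_l)-1)\ge\sum_l\hat f'(P_l)\ge\hat f'(Q_0)\ge f(Q_0).$$
Lemma \ref{lem: delete} applies by the induction hypothesis, and property (a) yields $(0,1)\in T(P)$. Therefore $\dim T(P)-1=\dim R(P)=\hat f(P)\ge\hat f'(P)$.
\end{proof}

For $D=\emptyset$, Lemma \ref{lem: rank} is Whiteley's count \cite{whiteley}, with $f_0(Q):=|F(Q)|-r$. We call a partition of $\mathcal V$ that attains $\hat f_0(\mathcal V)$ a \emph{static partition}. It satisfies
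\begin{equation}
\sum_{P}(|F(P)|-r)\le n-r.
\label{eq: static}
\end{equation}
Each of its parts has $\hat f_0(P)=f_0(P)$. By dimension, and with the spaces $\mathcal C_i$ taken over $\mathbb K$, this gives
\begin{equation}
\sum_{i\in P}\mathcal C_i=\{c:\supp c\subseteq F(P),\ c\Phi=0\}.
\label{eq: part}
\end{equation}

We now turn to the second bound in (\ref{eq: upper}).

\begin{lemma}
\label{lem: sigma}
Let $N$ be a nilpotent Jordan matrix with $g=r-\rho\ge1$ blocks. Consider a pattern with $D=\mathcal V$ and $|F_i|\ge r+k$ for all $i$, where $k\ge0$. Then $\dim\Sigma(\mathcal V)\ge\min\{g,k+1\}$. Moreover, $\dim\Sigma(\mathcal V)=g$ if $k\ge\rho$.
\end{lemma}
\begin{proof}
We prove the first claim by induction on $k$, for all $n$. Let $k=0$. Choose sets $E_i\subseteq F_i$ with $i\in E_i$ and $|E_i|=r$. Let $M$ be the matrix with $M\Phi=\Phi N$ whose $i$-th row is supported in $E_i$. Then $(aM,a\Phi)\in U(\mathcal V)$ for every row $a$. Suppose that $\Sigma(\mathcal V)=0$. Then $aM=0$ implies $a\Phi=0$, so $\im\Phi\subseteq\im M$.

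The columns $x_1,\dots,x_q$ of $\Phi$ that belong to one Jordan block satisfy $Mx_l=x_{l-1}$, with $x_0:=0$. We can thus prolong each such chain by a vector $x_{q+1}\in\mathbb K^n$ with $Mx_{q+1}=x_q$. The entries of $\Phi$ are indeterminates, so there is a $\mathbb C$-linear derivation $\mathrm d$ of $\mathbb K$ with $\mathrm dx_l=l\,x_{l+1}$, $1\le l\le q$, in every block. Differentiating $Mx_l=x_{l-1}$ gives
$$(\mathrm dM)x_l+l\,x_l=(l-1)x_l,$$
that is, $(\mathrm dM+I)\Phi=0$. The $i$-th row of $\mathrm dM+I$ is supported in $E_i$, and any $r$ rows of $\Phi$ are independent. Hence $\mathrm dM=-I$, and applying $\mathrm d$ to $\det M$ a total of $n$ times gives $(-1)^nn!$. But $\det M=0$ because $Mx_1=0$, which is a contradiction.

Let $k\ge1$. Since $f(\mathcal V)\le n$, there is a minimal nonempty $Q$ with $f(Q)\le|Q|$. It has $|Q|\ge\rho+1$, for otherwise $f(Q)=|F(Q)|-r+|Q|>|Q|$. Its nonempty proper subsets satisfy $f(P)-1\ge|P|$, so (\ref{eq: slack}) holds. By Lemmas \ref{lem: delete} and \ref{lem: rank}, $\Sigma(\mathcal V)$ contains a row that is fresh at some $j$. Deleting the vertex $j$ altogether leaves a pattern on $n-1$ vertices with $|F_i|\ge r+k-1$. Its space $\Sigma$ is defined over $\mathbb K_j$, lies in $\Sigma(\mathcal V)$, and has dimension at least $\min\{g,k\}$. Property (b) completes the induction.

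For the second claim, take a static partition with $t$ parts. If $k\ge\rho$, then (\ref{eq: static}) gives $t\rho\le n-r$. In each part $P$ with $|P|>\rho$, select $\rho$ representatives. Their rows $\phi_iN$ form a basis of the row space of $N$. For any other $j\in P$, write $\phi_jN=\sum_i\tau_i\phi_iN$ in this basis, and set $b_j:=\phi_j-\sum_i\tau_i\phi_i$. This row is fresh at $j$, and it involves only $j$ and the representatives.

Since $D=\mathcal V$, there is a row $c$ with $(c,b_j)\in U(P)$. It satisfies $c\Phi=b_jN=0$, so $(c,0)\in U(P)$ by (\ref{eq: part}). Thus $b_j\in\Sigma(\mathcal V)$. There are at least $n-t\rho\ge r\ge g$ such indices $j$. By (b), each new $b_j$ enlarges the span of the previous ones until its dimension is $g$.
\end{proof}

\section{Stability analysis}
\label{sec: sta}
We can now state the main result.

\begin{theorem}
\label{th: main}
Let Assumption \ref{as: graph} hold. Consider a motion of index $g$ and a reference shape that is generic for the motion. If $3\le g\le m-1$, which requires $m\ge4$, assume in addition that
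\begin{equation}
\delta\ge m+\min\{g-1,\,m+1-g\}.
\label{eq: degree}
\end{equation}
Then the motion is achievable with the controller (\ref{eq: u}) if and only if $\mathcal G$ satisfies $(C_g)$.

The necessity needs neither (\ref{eq: degree}) nor genericity: if $(C_g)$ fails, then every eigenvalue of $\Gamma$ with geometric multiplicity $g$ is a hidden mode, for every $p^*$ in general position.
\end{theorem}
\begin{proof}
We use the pattern of $\mathcal G$, with $r=m+1$ and $D=\mathcal V$. Choose sets $E_i\subseteq F_i$ of size $r$. For $N\in\mathbb C^{r\times r}$, let $A_N$ be the matrix with $A_N\Phi=\Phi N$ whose $i$-th row is supported in $E_i$. It is linear in $N$. Whatever the sets $E_i$ are, the row space of
$$\Xi(N):=\begin{bmatrix}A_N&\Phi\\C&0\end{bmatrix}$$
is $U(\mathcal V)$. For $N=\Gamma-\lambda I$, this is also the row space of the matrix in (\ref{eq: pbh}). If $\rho=r-g$, then
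$$f(P)=|P|+|\partial P|-\max\{g,r-|P|\},$$
so $(C_g)$ is equivalent to $\hat f(\mathcal V)\ge n-g$.

Suppose that $(C_g)$ fails and that $\lambda$ has geometric multiplicity $g$. Then (\ref{eq: upper}) gives $\rank\Xi(\Gamma-\lambda I)\le\hat f(\mathcal V)+g<n$. Thus $\lambda$ is a hidden mode, and Lemma \ref{lem: periodic} proves the necessity.

Now suppose that $(C_g)$ holds. Note that (\ref{eq: degree}) follows from Assumption \ref{as: graph} when $g\le2$ or $g\ge m$, so it is available in all cases. We exclude hidden modes in four steps. In the first three, $\Phi$ is a matrix of indeterminates.

\emph{Step 1: nilpotent generators.} Let $N_0$ be a nilpotent Jordan matrix with $g$ blocks. Lemma \ref{lem: rank} gives $\dim R(\mathcal V)=n-g$. Lemma \ref{lem: sigma} with $k=\delta-m$, together with (\ref{eq: degree}), gives $\dim\Sigma(\mathcal V)=g$. Hence $\rank\Xi(N_0)=n$.

\emph{Step 2: a fixed $\lambda\in\mathbb C$.} The rank of $\Xi(N)$ over $\mathbb K$ is unchanged if we multiply $N$ by a nonzero constant, since this only rescales the second component of $U(\mathcal V)$. It is also invariant under $N\mapsto J^{-1}NJ$ for $J\in GL_r(\mathbb C)$, since $\Phi\mapsto\Phi J$ is an automorphism of $\mathbb K$.

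The matrix $\Gamma-\lambda I$ has $g$ nonconstant invariant factors. It is therefore similar to a direct sum of $g$ companion matrices, each with ones on the superdiagonal and its coefficients in the last row. Multiply the entry $(a,b)$ of each block by $\epsilon^{1+a-b}$, and call the result $N_\epsilon$. For $\epsilon\ne0$, it is similar to $\epsilon(\Gamma-\lambda I)$. It is polynomial in $\epsilon$, and $N_0$ is as in Step 1. A minor of $\Xi(N_\epsilon)$ that is nonzero at $\epsilon=0$ is nonzero for some complex $\epsilon\neq0$. Consequently,
\begin{equation}
\rank\Xi(\Gamma-\lambda I)=n\quad\text{for every }\lambda\in\mathbb C.
\label{eq: fixed}
\end{equation}

\emph{Step 3: hidden modes cannot depend on the shape.} Let $\mathcal H\subseteq\mathbb K^n$ be the largest $A_\Gamma$-invariant subspace of $\Ker C$. Let $\chi\in\mathbb K[s]$ be the characteristic polynomial of $A_\Gamma$ on $\mathcal H/\im\Phi$. Different choices of the sets $E_i$ give matrices $A_\Gamma$ that agree on $\Ker C$. Thus $\chi$ does not depend on that choice, and it is always a monic divisor of $\det(sI-A_\Gamma)$.

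By Cramer's rule, the $i$-th row of $A_\Gamma$ has the denominator $\det\Phi_{E_i}$, where $\Phi_{E_i}$ collects the rows in $E_i$. Different subsets give non-proportional irreducible determinants, and $|F_i|\ge r+1$. Given an irreducible $q\in\mathbb C[\Phi]$, we can therefore choose all the $E_i$ so that $q$ divides no denominator. Then $\det(sI-A_\Gamma)$ has its coefficients in the local ring $\mathbb C[\Phi]_{(q)}$, and so does $\chi$ by Gauss's lemma. Since $q$ is arbitrary, the coefficients of $\chi$ are polynomials in $\Phi$.

Multiplying $\Phi$ by a nonzero constant changes neither $A_\Gamma$ nor $\Ker C$. These polynomials are thus constants, that is, $\chi\in\mathbb C[s]$. A root of $\chi$ would give a solution of (\ref{eq: hidden}) over $\mathbb K$, contrary to (\ref{eq: fixed}). Hence $\mathcal H=\im\Phi$.

\emph{Step 4: the reference shape.} We have shown that the observability matrix of $(C,A_\Gamma)$ has rank $n-r$. Its entries can be taken in $\mathbb Q(W,v)(\Phi)$. The rank is therefore the same for any real $\Phi$ whose entries are algebraically independent over $\mathbb Q(W,v)$. The matrix $\Phi$ of the reference shape acquires this property after left multiplication by a suitable invertible diagonal matrix $\Delta$. This operation replaces $(C,A_\Gamma)$ with $(C\Delta^{-1},\Delta A_\Gamma\Delta^{-1})$, so it preserves the rank. There is thus no hidden mode, and Lemma \ref{lem: periodic} concludes the proof.
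\end{proof}

The result has a physical reading. At rest, a deformation goes unnoticed whenever it looks affine to every agent. In motion, groups that see different affine images follow different velocity fields. Condition $(C_g)$ guarantees that this disagreement eventually distorts some neighborhood, where it can be measured. Note also that $X(0)\mapsto\Theta$ in (\ref{eq: goal}) is onto, as we see by starting in $\mathcal S$. The limit trajectory is therefore a nonsingular affine image of $p^*$ for almost every initial condition.

\begin{corollary}
\label{cor: conn}
Under the hypotheses of Theorem \ref{th: main}, the motion is achievable in each of the following cases:
\begin{itemize}
\item[1)] $g=1$;
\item[2)] $\mathcal G$ is undirected and $g$-connected;
\item[3)] $\mathcal G$ is undirected, $m=2$, and the motion is nonzero.
\end{itemize}
\end{corollary}
\begin{proof}
Since $|P|+|\partial P|\ge m+2$, a positive term in (\ref{eq: Cg}) equals $g-|\partial P|$. In the first two cases, $|\partial P|<g$ forces $F(P)=\mathcal V$, so that term is $g-n+|P|$. If there are $t\ge1$ such terms, their sum is at most $t(g-n)+n\le g$.

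In the third case $g\le2$, and only $g=2$ remains. For a partition with $t$ parts, (\ref{eq: Cg}) then reads $\sum_P|\partial P|\ge2(t-1)$. This holds because at least $t-1$ pairs of parts are adjacent, and each pair contributes a vertex to both boundaries.
\end{proof}

The bound $\delta\ge m+1$ cannot be lowered in Corollary \ref{cor: conn}. If $n\ge m+2$ and every agent has exactly $m$ neighbors, then $C=0$ and hidden modes exist.

The next consequence has the form of \cite[Theorem 1]{source}, where one set of weights serves all motions. It applies to all the frameworks of that theorem, because $(m+1)$-connected graphs satisfy $(C_{m+1})$.

\begin{corollary}
\label{cor: all}
Let Assumption \ref{as: graph} hold, and let $p^*$ be a translate of a generic shape. Then $(C_{m+1})$ holds if and only if there are a periodic, piecewise constant $L_0(t)\in\mathcal L$ and $h_0>0$ with the following property. For every motion and every $h>h_0\|A\|$, the choice $L(t)=hL_0(ht)$ makes $\dist(X,\mathcal S)$ and $\dot X-AX$ converge to zero exponentially.
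\end{corollary}
\begin{proof}
Translating $p^*$ changes neither $\mathcal L$ nor $\mathcal S$. If $(C_{m+1})$ fails, the zero motion has the hidden mode $0$. If it holds, we apply Theorem \ref{th: main} to the zero motion with $A=0$ and $\gamma=1$. By periodicity, the transition matrix of $-L_0(t)$ on the quotient is bounded by $h_0e^{-(t-s)}$ for some $h_0$ and all $t\ge s$. For $-hL_0(ht)$, the bound is $h_0e^{-h(t-s)}$. After adding $A$, Gr\"onwall's inequality gives the decay rate $h-h_0\|A\|$.
\end{proof}

The motions in \cite{source} are referred to the centroid, which imposes the algebraic relation $\sum_ip_i^*=0$. Corollary \ref{cor: all} allows this relation. In the plane, we can allow it on all the graphs of Corollary \ref{cor: conn}, case 3, through an explicit condition.

\begin{proposition}
\label{pr: plane}
Let $m=2$, let $\mathcal G$ be undirected and connected with $\delta\ge3$, and let $p^*$ be a translate of a generic shape. If $v_i^*$ and $z_{ij}^*$ are linearly independent for all $(i,j)\in\mathcal E$, then the motion is achievable. In particular, each nonzero motion is achievable for almost every $p^*$ with $\sum_ip_i^*=0$.
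\end{proposition}
\begin{proof}
Let $Cx=0$ and $(A-\lambda I)x=\Phi\eta$. For each $i$, there is a unique $\theta_i\in\mathbb C^3$ with $x_j=\phi_j\theta_i$ for all $j\in F_i$. It satisfies $\phi_i(\Gamma-\lambda I)\theta_i=\phi_i\eta$.

By (\ref{eq: static}), a static partition has a part $P$ with $|\partial P|\le2$, and so $|P|\ge2$. Identity (\ref{eq: part}) passes to generic shapes as in Step 4, and then to their translates. Hence $\theta_i$ is constant on $P$. If $|P|=2$, then $|F(P)|=4$, and both agents of $P$ are adjacent to each $u\in\partial P$. The three points of $P\cup\{u\}$ force $\theta_u$ to take the same value. In any case, three agents share the same $\theta_i$. After subtracting an element of $\im\Phi$ from $x$, this value is zero, and then $\eta=0$.

If $\theta_j=0$ and $i$ is adjacent to $j$, then $x_i=x_j=0$. Thus $\phi_i\theta_i=\phi_j\theta_i=\phi_i\Gamma\theta_i=0$. The rows $\phi_i$, $\phi_j$ and $\phi_i\Gamma$ are independent by hypothesis, so $\theta_i=0$. Connectivity gives $x=0$, and Lemma \ref{lem: periodic} applies.

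Finally, almost every centered shape is a translate of a generic one. Any two of its points can be chosen freely, and $\det[Wp_i^*+v\ \ z_{ij}^*]$ is a nonzero polynomial in them when $(W,v)\neq0$.
\end{proof}

\section{Examples}
\label{sec: ex}
We take shapes that are generic for the motions considered.

\emph{A translation that needs time-varying weights.} Let $m=2$. Take three disjoint copies of the complete graph $K_4$, and join an additional hub to one vertex of each, so that $n=13$ and $\delta=3$. Every nonzero motion is achievable by Corollary \ref{cor: conn}. For $g=3$, the partition into the copies and the hub gives $6>3$ in (\ref{eq: Cg}). Hence no weights stabilize the shape at rest.

Now consider a translation and any constant $L\in\mathcal L$. The kernel of $A-L$ meets $\im\Phi$ in the two-dimensional space $\Phi\Ker\Gamma$. The four rows of each copy are supported in five columns and annihilate this space, so they have rank at most $3$. Thus $\rank(A-L)\le10$, and there is an equilibrium outside $\mathcal S$. Constant weights fail, whether they are symmetric or not.

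\emph{Screw motions versus rotations.} Let $m=3$, and join a hub in the same way to four copies of $K_5$. Screw motions are achievable, since $g=1$. For a pure rotation, the copies and the hub give $4(2-1)+(3-4)=3>2$ in (\ref{eq: Cg}). Then $0$ is a hidden mode, and no weights make all solutions converge to $\mathcal S$.

\emph{Rotations versus translations.} Let $m=3$, and connect $t\ge4$ copies of $K_5$ in a ring by $t$ disjoint edges. The graph is $2$-connected, so rotations are achievable. For a translation, the copies give $t(3-2)>3$ in (\ref{eq: Cg}), and convergence is again impossible.

\section{Discussion and future work}
\label{sec: dis}
For generic shapes under Assumption \ref{as: graph}, periodic weights allow us to replace universal rigidity with the exact condition $(C_g)$. The classification covers all motions in 2D and 3D, and those with $g\le2$ or $g\ge m$ in any dimension.

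Three questions remain open. First, for $3\le g\le m-1$ we have proved sufficiency only under (\ref{eq: degree}), and we do not know whether this bound is needed. Second, for $m\ge3$, a shape centered exactly at the origin of the motion is not generic for it. Outside Corollary \ref{cor: all}, such a design has to be checked with the test (\ref{eq: pbh}). Third, the weights run in a distributed way but are designed centrally, and we give no bound on their size or on the number of switches. It would be useful to obtain such bounds, and to determine when constant weights suffice.

\end{document}
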